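# Bahadur–Kiefer theory for linear processes with arbitrary innovations

Claude

*Autonomous unpublished manuscript*

We prove that sample quantiles of a linear process admit the Bahadur–Kiefer representation with the optimal i.i.d. rate even when the innovations have no density. For innovations with finite variance it suffices that the coefficients are $O(k^{-\tau})$ with $\tau>3/2$. We show that the rate is always attained, and we find the exact constant for all atomless innovations and for a class of discrete ones. The threshold $3/2$ is sharp: for $1<\tau<3/2$ the worst possible rate is $n^{-(\tau-1)/(2\tau-1)}$, up to logarithmic factors.

*Keywords:* Bahadur representation; discrete innovations; empirical processes; law of the iterated logarithm; linear processes; oscillation modulus

## 1. Introduction

Let $\{\epsilon_i,i\in\mathbb Z\}$ be i.i.d. and let
$$X_i=\sum_{k=0}^\infty c_k\epsilon_{i-k},\qquad c_0\ne0,$$
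where the series converges almost surely. Suppose that $X_1$ has distribution function $F$, density $f$ and quantile function $Q$. Denote by $Q_n$ the sample quantile function of $X_1,\dots,X_n$, put $U_i=F(X_i)$, and set
$$\alpha_n(y)=n^{-1/2}\sum_{i=1}^n(1_{\{U_i\le y\}}-y),\qquad q_n(y)=n^{1/2}(Q(y)-Q_n(y)).$$
Fix $0\le a<b\le1$ and write $\|g\|=\sup_{a<y<b}|g(y)|$. We study the remainder
$$R_n(y)=f(Q(y))q_n(y)-\alpha_n(y).$$

For independent observations this remainder was first bounded by Bahadur [1]. Kiefer [14] showed that the exact almost sure order of $\|R_n\|$ is
$$b_n=n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}.$$
He also stated the finer relation $\|R_n\|\sim n^{-1/4}(\|\alpha_n\|\log n)^{1/2}$. Its almost sure version was proved by Deheuvels and Mason [6]; see also [7].

For linear processes, the best results require a smooth innovation density. Assume that $\epsilon_0$ has finite variance and a density which is bounded together with two derivatives. Wu [20] then obtained the rate $b_n$, up to an extra logarithmic factor, whenever $\sum|c_k|<\infty$. Kulik [15, Theorem 2.1] removed that factor under the condition
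$$\sum_{j\ge k}c_j^2=O(k^{-2/\rho}(\log k)^{-3})\quad\text{for some }\rho\in(0,1/2).\tag{1}$$
For coefficients of order $k^{-\tau}$, this means $\tau>5/2$. Both proofs split the empirical process into a martingale and a differentiable part, as does the study of oscillations in [21]. Laws of the iterated logarithm for Hilbert space valued sums are now known under weak projective conditions [4]. When $\epsilon_0$ has no density, however, there is no differentiable part to which they could be applied.

Less is known in that case. Hesse [10] obtained a pointwise representation with a polynomial loss in the rate. Under geometric decay of dependence, Wu [20, Theorem 4] proved that $\|R_n\|=O_{a.s.}(n^{-1/4}(\log n)^{3/2})$. Wendler's theorem on $U$-quantile processes [19] allows polynomial decay, but its rate is slower than $n^{-1/8}$.

In this paper we impose regularity on the marginal density only. Theorem 2.1 gives the rate $b_n$ without any smoothness of the innovations, and lowers $5/2$ to $3/2$. It also allows infinite variance. Theorem 2.2 gives a matching lower bound and extends the Kiefer–Deheuvels–Mason relation. Theorem 2.3 identifies the worst-case exponent below $3/2$. In particular, summable coefficients, bounded innovations and an infinitely differentiable $f$ do not guarantee a remainder of order $n^{-1/4+o(1)}$.

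Throughout, $C$ and $c$ are positive non-random constants which may change from line to line. We write $\mathcal F_i=\sigma(\epsilon_j,j\le i)$, $\mathrm E_i=\mathrm E(\cdot\mid\mathcal F_i)$, $\mathrm E_{-\infty}=\mathrm E$, and $\|\cdot\|_2$ for the $L^2$ norm. The external results that we use are stated in the Appendix as (A1)–(A5).

## 2. Results

We make two assumptions on the marginal density.

**(D1)** $f$ is bounded.

**(D2)** $f$ is Lipschitz and bounded away from zero on $\{x:a'<F(x)<b'\}$, for some $0\le a'\le a$ and $b\le b'\le1$ such that $a'<a$ unless $a=0$, and $b'>b$ unless $b=1$.

Dependence is measured by the non-increasing sequence
$$\sigma_k=\Big(\sum_{j\ge k}\mathrm E\min\{1,c_j^2(\epsilon_0-\epsilon_1)^2\}\Big)^{1/2},\qquad k\ge1.$$
Our main condition is
$$\sum_{k=1}^\infty\sigma_k<\infty.\tag{2}$$
If $\mathrm E|\epsilon_0|^p<\infty$ for some $0<p\le2$, then $\sigma_k^2\le C\sum_{j\ge k}|c_j|^p$. So (2) holds when $c_k=O(k^{-\tau})$ with $\tau>3/p$.

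**Theorem 2.1.** *Assume (D1), (D2) and (2). Then*
$$\sup_{a<y<b}|f(Q(y))q_n(y)-\alpha_n(y)|=O_{a.s.}\big(n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}\big).$$

This contains Theorem 2.1 of [15]; see Remark 6.1.

To describe the constants, let $\pi_k$ be the mass of the largest atom of $A_k=\sum_{j<k}c_j\epsilon_{-j}$. Lemma 3.1 below shows that $\pi_k\le C\sigma_k$. Consider the condition

**(N)** For each $k\ge1$, $P(|X_k-X_0|\le h)=O(h)$ as $h\downarrow0$.

Put $\kappa=1$ if (N) holds, and $\kappa=1+2\sum_{k\ge1}\pi_k$ otherwise. Thus $\kappa=1$ also whenever $\epsilon_0$ has no atoms. Finally, let
$$\Gamma(y)=\sum_{k\in\mathbb Z}\operatorname{Cov}(1_{\{U_0\le y\}},1_{\{U_k\le y\}}).$$

**Theorem 2.2.** *Under the assumptions of Theorem 2.1, $0<\|\Gamma\|<\infty$ and, almost surely,*
$$\limsup_{n\to\infty}\frac{\|\alpha_n\|}{(2\log\log n)^{1/2}}=\|\Gamma\|^{1/2},\tag{3}$$
$$1\le\liminf_{n\to\infty}\frac{n^{1/4}\|R_n\|}{(\|\alpha_n\|\log n)^{1/2}}\le\limsup_{n\to\infty}\frac{n^{1/4}\|R_n\|}{(\|\alpha_n\|\log n)^{1/2}}\le\kappa^{1/2}.\tag{4}$$
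*In particular, if $\epsilon_0$ has no atoms or if (N) holds, then almost surely the ratio in (4) tends to $1$ and $\limsup\|R_n\|/b_n=(2\|\Gamma\|)^{1/4}$.*

For slower decay we use the condition
$$\sigma_k=O(k^{-\theta})\quad\text{for some }\theta\in(1/2,1],\tag{5}$$
and we write $\chi=1-1/(2\theta)$. If the variance is finite and $c_k=O(k^{-\tau})$ with $1<\tau\le3/2$, then (5) holds with $\theta=\tau-1/2$, and $\chi/2=(\tau-1)/(2\tau-1)$.

**Theorem 2.3.** (i) *Under (D1), (D2) and (5), $\|R_n\|=O_{a.s.}(n^{-\chi/2}(\log n)^3)$.*

(ii) *Let $1<\tau<3/2$ and $P(\epsilon_0=\pm1)=1/2$. There are positive non-increasing coefficients $c_k=O(k^{-\tau})$ for which $f$ is infinitely differentiable with compact support and the following holds. For every $(a,b)$ satisfying (D2), almost surely,*
$$\|R_n\|\ge n^{-(\tau-1)/(2\tau-1)}(\log n)^{-2}\quad\text{for infinitely many }n.$$

Since $(\tau-1)/(2\tau-1)<1/4$ for $\tau<3/2$, the exponent $3/2$ cannot be lowered.

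## 3. Proof of Theorem 2.1

We may take $a',b'$ to be dyadic rationals. Put $T=[a',b']$. For an interval $I=(u,v]\subset T$ of length $|I|$, and for $h>0$, let
$$S_n(I)=\sum_{i=1}^n(1_{\{U_i\in I\}}-|I|),\qquad\omega_n(h)=\sup_{u,v\in T,\ |u-v|\le h}|\alpha_n(v)-\alpha_n(u)|.$$
By (D2), the event $\{U_i\in I\}$ means, up to a null set, that $X_i$ lies in an interval of length at most $C|I|$. In this section we assume (5). By monotonicity, (2) implies $\sigma_k=o(1/k)$, and under (2) we always take $\theta=1$.

We compare $1_{\{U_i\in I\}}$ with its prediction from $m$ steps back, where $\sigma_m\le C|I|$. This replaces the one-step prediction used in [15, 20]. Section 3.1 shows that such predictions inherit enough regularity from $f$. Section 3.2 bounds the sum of the prediction errors and the sum of the predictions. Section 3.3 combines these bounds by chaining.

### 3.1. Conditional distribution functions

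Let $\pi_k(h)=\sup_xP(x\le A_k\le x+h)$, so that $\pi_k(h)\downarrow\pi_k$ as $h\downarrow0$. Let $\{\epsilon_i'\}$ be an independent copy of $\{\epsilon_i\}$, and let $\mathrm E'$ denote integration over this copy. For $1\le k<k'\le\infty$, put
$$w_i^{k,k'}=\sigma_k+\mathrm E'\min\Big\{1,\Big|\sum_{k\le j<k'}c_j(\epsilon_{i-j}-\epsilon'_{i-j})\Big|\Big\}.$$
For independent symmetric variables $\xi_j$, truncation at $1$ gives $\mathrm E\min\{1,(\sum\xi_j)^2\}\le\sum\mathrm E\min\{1,\xi_j^2\}$. Hence
$$\mathrm E\min\Big\{1,\Big|\sum_{k\le j<k'}c_j(\epsilon_{i-j}-\epsilon'_{i-j})\Big|^2\Big\}\le\sigma_k^2,\qquad\|w_i^{k,k'}\|_2\le2\sigma_k.\tag{6}$$
Measuring dependence through conditional distribution functions, as we do next, is in the spirit of [5].

**Lemma 3.1.** *For $h\ge0$ and $k\ge1$ we have $\pi_k(h)\le C(h+\sigma_k)$. Moreover, for $I\subset T$ and $y\in[0,1]$, almost surely,*
$$\mathrm E_{i-k}1_{\{U_i\in I\}}\le\pi_k(C|I|)\le C(|I|+\sigma_k),\tag{7}$$
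$$|(\mathrm E_{i-k}-\mathrm E_{i-k'})1_{\{U_i\le y\}}|\le Cw_i^{k,k'}.\tag{8}$$

**Proof.** For the first claim we may assume that $\sigma_k<1/2$. Write $X_0=A_k+B$, where the two terms are independent. By (6), there is a number $z$ with $\mathrm E\min\{1,(B-z)^2\}\le\sigma_k^2$. Then $P(|B-z|\le2\sigma_k)\ge3/4$, and
$$\tfrac34P(x\le A_k\le x+h)\le P(x-2\sigma_k\le X_0-z\le x+h+2\sigma_k)\le(h+4\sigma_k)\sup f.$$

Given $\mathcal F_{i-k}$, the variable $X_i$ is distributed as a translate of $A_k$. This gives (7).

For (8), let $G$ be the distribution function of $A_k$. Put $B_1=\sum_{k\le j<k'}c_j\epsilon_{i-j}$ and $B_2=\sum_{j\ge k'}c_j\epsilon_{i-j}$, and let $B_1'$ be the primed copy of $B_1$. For $0<y<1$ the difference in (8) equals
$$\mathrm E'[G(Q(y)-B_1-B_2)-G(Q(y)-B_1'-B_2)].$$
The integrand is bounded in absolute value by $\pi_k(|B_1-B_1'|)\le C(\sigma_k+\min\{1,|B_1-B_1'|\})$. □

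### 3.2. Two exponential bounds

The first bound adds a Gordin-type corrector [8] to the usual exponential supermartingale for sums of indicators.

**Lemma 3.2.** *Let $Y_i\in\{0,1\}$, $i\ge1$, be adapted to a filtration $(\mathcal G_i)_{i\in\mathbb Z}$. Suppose that $\mathrm E(Y_i\mid\mathcal G_{i-k})\le p_k$ for $1\le k\le m$, where $p_1\ge\dots\ge p_m$ are constants. Let $K\ge1+\sum_{k\le m}p_k$, and put*
$$N_n=\sum_{i=1}^nY_i,\qquad H_n=\sum_{i=1}^n\mathrm E(Y_i\mid\mathcal G_{i-m}).$$
*Then, for $B>0$ and $x\ge1$,*
$$P\big(H_n\le B\text{ and }|N_n-H_n|>10(\sqrt{KBx}+Kx)\text{ for some }n\big)\le4e^{-x}.$$

**Proof.** Put $D_j=\sum_{k=1}^{m-1}\mathrm E(Y_{j+k}\mid\mathcal G_j)\in[0,K-1]$ and $P_j=\mathrm E(Y_{j+m}\mid\mathcal G_j)$. Then
$$\mathrm E(Y_j+D_j\mid\mathcal G_{j-1})=D_{j-1}+P_{j-1}.$$
Let $|s|\le1/(4K)$ and $\lambda=s-2Ks^2$. For $0\le D\le K-1$,
$$\log\frac{1+s(D+1)}{1+sD}=\int_D^{D+1}\Big(s-\frac{s^2v}{1+sv}\Big)dv\ge\lambda.$$
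Thus $(1+sD_j)e^{\lambda Y_j}\le1+s(D_j+Y_j)$. Since $s^2D_{j-1}P_{j-1}\ge0$, we obtain
$$\mathrm E\big((1+sD_j)e^{\lambda Y_j}\mid\mathcal G_{j-1}\big)\le1+s(D_{j-1}+P_{j-1})\le(1+sD_{j-1})e^{sP_{j-1}}.$$
So $(1+sD_n)\exp(\lambda N_n-s\sum_{j=0}^{n-1}P_j)$ is a positive supermartingale, and its first factor lies in $[3/4,5/4]$. Also,
$$\Big|\sum_{j=0}^{n-1}P_j-H_n\Big|=|(H_{n+m-1}-H_n)-H_{m-1}|\le mp_m\le K.$$
Take $s>0$ and apply the maximal inequality for $s$ and for $-s$. With probability at least $1-4e^{-x}$,
$$|N_n-H_n|\le2KsN_n+x/s+K\quad\text{for all }n.$$
If $H_n\le B$, this gives $|N_n-H_n|\le4KsB+2x/s+2K$. Now choose $s=\min\{1/(4K),\sqrt{x/(KB)}\}$. □

The second bound uses a dyadic decomposition of the past, as in the theory around the Maxwell–Woodroofe condition [17]. It also uses a self-normalized supermartingale of the kind studied in [2].

**Lemma 3.3.** *Let $\rho_j>0$ satisfy $\sum_{j\ge0}2^j\sigma_{2^j}^2\rho_j^{-2}<\infty$. Almost surely, for all large $n$, all integers $p,l\ge0$ and all $y\in2^{-l}\mathbb Z\cap[0,1]$,*
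$$\Big|\sum_{i=1}^n(\mathrm E_{i-2^p}1_{\{U_i\le y\}}-y)\Big|\le Cn^{1/2}\sum_{j\ge p}\rho_j(j+l+\log\log n)^{1/2}.\tag{9}$$

**Proof.** Write $w_{ij}=w_i^{2^j,2^{j+1}}$ and $d_{ij}=(\mathrm E_{i-2^j}-\mathrm E_{i-2^{j+1}})1_{\{U_i\le y\}}$. By reverse martingale convergence and the zero–one law, the sum on the left of (9) equals $\sum_{j\ge p}\sum_{i\le n}d_{ij}$.

The stationary ergodic sequence $\sum_j2^j\rho_j^{-2}w_{ij}^2$, $i\ge1$, is integrable by (6). Hence, almost surely, for all large $n$,
$$\sum_{i=1}^nw_{ij}^2\le Cn2^{-j}\rho_j^2\quad\text{for all }j.\tag{10}$$

Fix $j$ and let $i$ run through one residue class modulo $2^j$. The $d_{ij}$ are then martingale differences for the filtration $\mathcal F_{i-2^j}$. We have $|d_{ij}|\le Cw_{ij}$, and $w_{ij}$ is independent of $\mathcal F_{i-2^{j+1}}$. So the conditional variance of $d_{ij}$ is at most $C\sigma_{2^j}^2$. Since $e^{z-z^2/2}\le1+z+z^2/2$ for real $z$, and $w_{ij}\ge\sigma_{2^j}$, the process
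$$\exp\Big(s\sum_id_{ij}-Cs^2\sum_iw_{ij}^2\Big)$$
is a supermartingale along the class, for every real $s$.

Apply the maximal inequality to each class and each sign, and add the resulting bounds. For $s>0$, with probability at least $1-2^{j+1}e^{-x}$,
$$\Big|\sum_{i=1}^nd_{ij}\Big|\le Cs\sum_{i=1}^nw_{ij}^2+2^jx/s\quad\text{for all }n.$$
For an integer $q\ge2$, take $x=2(j+l+\log q)$ and $s=2^j\rho_j^{-1}(x2^{-q})^{1/2}$. The exceptional probabilities are summable over $q,j,l$ and the $2^l+1$ values of $y$. By the Borel–Cantelli lemma and (10), for large $q$ and $2^{q-1}<n\le2^q$ we get $|\sum_{i\le n}d_{ij}|\le C\rho_j(nx)^{1/2}$. Summation over $j\ge p$ gives (9). □

Under (5), take $\rho_j=(j+1)2^{-j(\theta-1/2)}$. The right side of (9) is then at most
$$Cn^{1/2}(p+1)2^{-p(\theta-1/2)}(p+l+\log\log n)^{1/2}.\tag{11}$$
Under (2) we have $\sum_j2^j\sigma_{2^j}<\infty$, so we may take $\rho_j^2=\sigma_{2^j}+4^{-j}=o(2^{-j})$. The right side of (9) is then at most
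$$\vartheta_p\big(n2^{-p}(p+l+\log\log n)\big)^{1/2},\tag{12}$$
where the constants $\vartheta_p$ tend to zero as $p\to\infty$.

### 3.3. Controlling increments

**Proposition 3.4.** *Almost surely, for all large $n$, we have $|\alpha_n(a')|\le C(\log\log n)^{1/2}$ and*
$$\omega_n(h)\le Ch^\chi(\log n)^2,\qquad n^{-\theta}\le h\le1.\tag{13}$$
*If (2) holds, then also*
$$\omega_n(h)\le C\big(h(\log(1/h)+\log\log n)\big)^{1/2}+Cn^{-1/2}(\log n)^2,\qquad0<h\le1.\tag{14}$$

**Proof.** Let $2^{q-1}<n\le2^q$. For the first claim, use Lemma 3.2 with $Y_i=1_{\{U_i\le a'\}}$, $m=1$, $p_1=1$, $B=2^q$ and $x=2\log q$, together with (11) for $p=0$.

Next let $I\subset T$ be a dyadic interval of length $2^{-l}$. Put $p=\lceil l/\theta\rceil$ and $m=2^p$, so that $\sigma_m\le C|I|$. By (7), Lemma 3.2 applies to $Y_i=1_{\{U_i\in I\}}$ with
$$H_n\le B:=C2^q|I|,\qquad K=C(l+1)|I|^{1-1/\theta}.$$
Under (2) we may take $K=C$. With $x=2(l+\log q)$, the exceptional probabilities are summable over $q$, $l$ and $I$.

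Let $l\le l_n:=\lceil\theta\log_2n\rceil$, so that $|I|^{-1/(2\theta)}\le Cn^{1/2}$. Write $S_n(I)=(N_n-H_n)+(H_n-n|I|)$, and bound the second term by (11) or (12). For large $n$, this gives
$$|S_n(I)|\le Cn^{1/2}2^{-l\chi}(\log n)^2,$$
and, under (2),
$$|S_n(I)|\le C\big(n2^{-l}(l+\log\log n)\big)^{1/2}+C\log n.$$

Any interval in $T$ of length at most $h$ is a disjoint union of at most two dyadic intervals of each level $l$ with $\log_2(1/h)\le l\le l_n$, and at most two further pieces. Each further piece $I'$ lies in a dyadic interval $I\subset T$ of level $l_n$, so $|S_n(I')|\le|S_n(I)|+n^{1-\theta}$. Summing over the levels, and noting that $\theta\chi=\theta-1/2$, we obtain (13) and (14). □

### 3.4. Conclusion of the proof of Theorem 2.1

Let $V_n(y)=F(Q_n(y))$, the sample quantile function of the $U_i$, and put $e_n=n^{1/2-\theta}(\log n)^4$. The estimates below hold almost surely and uniformly in $y\in(a,b)$.

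By the ergodic theorem, $V_n(y)\in(a',b')$ for large $n$. By (13) with $h=n^{-\theta}$, the jumps of $\alpha_n$ on $(a',b')$ are $O(e_n)$. Therefore
$$n^{1/2}(y-V_n(y))=\alpha_n(V_n(y))+O(e_n).\tag{15}$$
By Proposition 3.4, the right side is $O((\log n)^2)$. By (D2), $Q'=1/f(Q)$ is Lipschitz on $(a',b')$. Since $Q_n(y)=Q(V_n(y))$, Taylor's formula gives
$$f(Q(y))q_n(y)=n^{1/2}(y-V_n(y))+O(n^{-1/2}(\log n)^4).$$
Consequently,
$$R_n(y)=\alpha_n(V_n(y))-\alpha_n(y)+O(e_n).\tag{16}$$

Under (2), Proposition 3.4 gives $\sup_T|\alpha_n|=O((\log\log n)^{1/2})$. Then (14)–(16) yield
$$\|R_n\|\le\omega_n\big(Cn^{-1/2}(\log\log n)^{1/2}\big)+O(e_n)=O(b_n).\qquad\square$$

## 4. Proof of Theorem 2.2

We assume (2) throughout this section. We first prove (3). We then couple the sequence with independent blocks and use the coupling to obtain sharp bounds for the increments of $\alpha_n$.

### 4.1. The law of the iterated logarithm

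Fix $y$ and let $Z_i=1_{\{U_i\le y\}}-y$. By (6) and (8), $\|\mathrm E_0Z_k\|_2\le C\sigma_k$. So $\|\Gamma\|<\infty$, and $g_i(y)=\sum_{k\ge1}\mathrm E_iZ_{i+k}$ converges in $L^2$. As in [8], the variables $Z_i+g_i(y)-g_{i-1}(y)$ are stationary ergodic martingale differences with variance $\Gamma(y)$, and $g_n(y)=o(n^{1/2})$ almost surely. By (A1),
$$\limsup_{n\to\infty}\frac{|\alpha_n(y)|}{(2\log\log n)^{1/2}}=\Gamma(y)^{1/2}\quad\text{a.s.}$$
By (14), $\limsup\omega_n(h)/(\log\log n)^{1/2}\le Ch^{1/2}$ for fixed $h$. Using finer and finer finite grids in $(a,b)$, we get (3).

Suppose that $\|\Gamma\|=0$. The martingale differences then vanish. For $I=(u,v]$ with $a<u<v<b$ and $|I|=1/(2m)$, it follows that
$$\|S_m(I)\|_2\le2\|g_0(v)-g_0(u)\|_2\le2\sum_k\min\{|I|^{1/2},C\sigma_k\}\to0\quad\text{as }m\to\infty.$$
But $S_m(I)+1/2$ is an integer, so $|S_m(I)|\ge1/2$. Hence $\|\Gamma\|>0$.

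### 4.2. Coupling with independent blocks

Fix $\gamma\in(0,1/2)$ and a small number $\eta=2^{-d}$, $d\in\mathbb N$. In the rest of this section, $C$ and $c$ do not depend on $\eta$ or $\gamma$. For a large integer $l$ we use the following notation.

- The block length is $m=2^{l-d}$.
- $\mathcal I_l$ is the family of non-empty intervals $(u,v]\subset T$ with $u,v\in2^{-l-d}\mathbb Z$ and $v-u\le2^{-l}$. It has at most $C_\eta2^l$ members.
- An integer $n$ is *admissible* if $2^{3l/2}\le n\le2^{(l+1)/\gamma}$. We put $\lambda_{n,l}=(n2^{-l}l)^{1/2}$.
- $\mathcal N_l$ is the set of integers of the form $\lfloor(1+\eta)^j\rfloor$ in $[2^{l/3},2^{l^2}]$. It has at most $C_\eta l^2$ members.

For each admissible $n$, choose $\nu=\nu(n)\in\mathcal N_l$ with $\nu m\le n\le(1+2\eta)\nu m$. In Sections 4.2 and 4.3, $o(\cdot)$ refers to $l\to\infty$, uniformly in admissible $n$ and in $I\in\mathcal I_l$. Note that $l=o(\lambda_{n,l})$.

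We give each block an independent past, a device also used in [20, Section 4]. Let $\{\epsilon_i^{(r)}\}$, $r\ge0$, be independent copies of the innovation sequence. For $i=rm+k$ with $1\le k\le m$, set
$$X_i^*=\sum_{j<k}c_j\epsilon_{i-j}+\sum_{j\ge k}c_j\epsilon_{i-j}^{(r)}.$$
The successive blocks of length $m$ are independent copies of $(X_1,\dots,X_m)$. Define $U_i^*$ and $S_n^*(I)$ from the $X_i^*$.

Let $\mathcal G_i$ be generated by $\mathcal F_i$ and the sequences $\epsilon^{(r)}$ with $rm<i$. Then $X_i^*$ is $\mathcal G_i$-measurable and independent of $\mathcal G_{i-m}$. Given $\mathcal G_{i-j}$, it either has law $F$ or is distributed as a translate of $A_j$. So, for $I\in\mathcal I_l$, the conditional probabilities of $\{U_i\in I\}$ and $\{U_i^*\in I\}$ given $\mathcal G_{i-j}$ are at most $C(2^{-l}+\sigma_j)$. Lemma 3.2 therefore applies, with $K=C$, to these events and to any adapted subevents.

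**Lemma 4.1.** *Almost surely, for all large $l$, all admissible $n$ and all $I\in\mathcal I_l$,*
$$|S_n(I)-S^*_{\nu m}(I)|\le C\eta^{1/2}\lambda_{n,l}.$$

**Proof.** Put $Y_i^+=1_{\{U_i\in I,\,U_i^*\notin I\}}$ and $Y_i^-=1_{\{U_i\notin I,\,U_i^*\in I\}}$. Define $N_n^\pm$ and $H_n^\pm$ as in Lemma 3.2. Then $S_n(I)-S_n^*(I)=N_n^+-N_n^-$, and (12) gives
$$H_n^+-H_n^-=\sum_{i=1}^n(\mathrm E_{i-m}1_{\{U_i\in I\}}-|I|)=o(\lambda_{n,l}).\tag{17}$$

We claim that $H_n^\pm=o(n2^{-l})$. Let $i=rm+k$ as above. The variables $X_i$ and $X_i^*$ share their first $k$ terms. The sum of these terms has the law of $A_k$ and is independent of $(\mathcal G_{rm},\epsilon^{(r)})$. If $Y_i^\pm=1$, this sum lies in one of two intervals of length $|X_i-X_i^*|$ determined by $(\mathcal G_{rm},\epsilon^{(r)})$. By Lemma 3.1,
$$\mathrm E(Y_i^\pm\mid\mathcal G_{i-m})\le C\sigma_k+C\,\mathrm E(\min\{1,|X_i-X_i^*|\}\mid\mathcal G_{i-m})\le C(\sigma_k+w_i^{m,\infty}).$$
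In the last step we split $X_i-X_i^*$ at lag $m$ and used (6) for the lags below $m$. The left side is also at most $C(2^{-l}+\sigma_m)$. Hence it is at most $C\min\{2^{-l},\sigma_k\}+Cw_i^{m,\infty}$, and
$$H_n^\pm\le\frac{Cn}m\sum_{k\ge1}\min\{2^{-l},\sigma_k\}+C\sum_{i=1}^nw_i^{m,\infty}.$$

The first term is $o(n/m)$ by dominated convergence. For fixed $p_0$ and large $l$, we have $mw_i^{m,\infty}\le\sum_{p\ge p_0}2^pw_i^{2^p,\infty}$. The mean of this stationary sequence is at most $2\sum_{p\ge p_0}2^p\sigma_{2^p}$, which tends to zero as $p_0\to\infty$. By the ergodic theorem, the second term is also $o(n/m)$. This proves the claim.

Apply Lemma 3.2 to $Y_i^\pm$ with $x=l$ and $B=1,2,4,\dots,2^{l^2}$. The total exceptional probability at level $l$ is at most $C_\eta l^22^le^{-l}$, which is summable. Choosing the least $B\ge H_n^\pm$, we get $N_n^\pm-H_n^\pm=o(\lambda_{n,l})$. Together with (17), this gives $S_n(I)-S_n^*(I)=o(\lambda_{n,l})$.

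Finally, for each $\nu\in\mathcal N_l$, apply Lemma 3.2 to $1_{\{U^*_{\nu m+i}\in I\}}$, $i\ge1$. Here $H_j=j|I|$. With $B=2\eta\nu m2^{-l}$ and $x=l$, the same union bound gives $|S_n^*(I)-S^*_{\nu m}(I)|\le C\eta^{1/2}\lambda_{n,l}+Cl$. □

The variable $S^*_{\nu m}(I)$ is a centered sum of $\nu$ independent copies of $\xi(I)=\sum_{i=1}^m1_{\{U_i\in I\}}$. We collect the properties of $\xi(I)$ for large $l$.

Its mean $m|I|$ lies in $[\eta^2,\eta]$. Lemma 3.2, applied to the first starred block with $B=1$, gives $P(\xi(I)>Cx)\le4e^{-x}$ for $x\ge1$. Also $\xi(I)^2\ge\xi(I)$. Thus
$$\mathrm Ee^{c\xi(I)}\le C,\qquad\operatorname{Var}\xi(I)\ge(1-\eta)m|I|.\tag{18}$$

Choose $k_0$ with $\sum_{k>k_0}\sigma_k\le\eta$, and put
$$\Lambda(I,I')=\sum_{k=1}^{k_0}\big[P(U_0\in I,U_k\in I')+P(U_0\in I',U_k\in I)\big].$$
Using (7) for the lags between $k_0$ and $m$, we find for $I,I'\in\mathcal I_l$ of equal length that
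$$\mathrm E\,\xi(I)\xi(I')\le m\big(|I\cap I'|+\Lambda(I,I')+C\eta|I|\big).\tag{19}$$
By (7) again,
$$\Lambda(I,I)\le2|I|\sum_{k\le k_0}\pi_k(C2^{-l})\le|I|\Big(2\sum_{k\ge1}\pi_k+\eta\Big).$$

Each point belongs to at most $C_\eta$ members of $\mathcal I_l$. So, if (N) holds,
$$\sum_{I\in\mathcal I_l}\Lambda(I,I)\le C_\eta\sum_{k\le k_0}P(|X_k-X_0|\le C2^{-l})\le C_\eta2^{-l}.$$
In that case $\Lambda(I,I)\le\eta|I|$ for all but at most $C_\eta$ intervals. Whether or not (N) holds, we conclude that
$$\begin{aligned}\operatorname{Var}\xi(I)&\le Cm|I|&&\text{for all }I\in\mathcal I_l,\\ \operatorname{Var}\xi(I)&\le(\kappa+C\eta)m|I|&&\text{for all but at most }C_\eta\text{ of them}.\end{aligned}\tag{20}$$

### 4.3. Sharp bounds for increments

For $\kappa=1$, the next result is a version of Stute's law for the oscillation modulus; compare [21, Section 4].

**Proposition 4.2.** *There is $\delta\in(0,1)$, depending on $\eta$ but not on $\gamma$, with the following property. Almost surely, for all large $n$, all $h\in[n^{-2/3},n^{-\gamma}]$ and all closed intervals $J\subset T$ with $|J|\ge h^\delta$,*
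$$\omega_n(h)\le(1+C\eta^{1/2})(2\kappa h\log(1/h))^{1/2},\tag{21}$$
$$\sup_{u,\,u+h\in J}|\alpha_n(u+h)-\alpha_n(u)|\ge(1-C\eta^{1/2})(2h\log(1/h))^{1/2}.\tag{22}$$

**Proof.** Define $l$ by $2^{-l-1}<h\le2^{-l}$. Then $n$ is admissible. By (14), moving an endpoint of an interval by at most $2^{-l-d}$ changes $S_n$ by at most $C\eta^{1/2}\lambda_{n,l}$, for large $n$. Also $\lambda_{n,l}\le C(nh\log(1/h))^{1/2}$. In view of Lemma 4.1, it suffices to bound the variables $S^*_{\nu m}(I)$.

*Upper bound.* Write $v=\operatorname{Var}\xi(I)$. By (18), $v\ge\eta^2/2$, and for $|s|$ below a constant depending on $\eta$,
$$\log\mathrm Ee^{s(\xi(I)-m|I|)}\le s^2v/2+C|s|^3\le(1+\eta)s^2v/2.$$
Let $0<x\le2l$, $\nu\in\mathcal N_l$ and $l$ be large. Chernoff's bound with $s=\pm(2x/(\nu v))^{1/2}$ gives
$$P\big(|S^*_{\nu m}(I)|>(1+\eta)(2\nu vx)^{1/2}\big)\le2e^{-x}.$$
Take $x=\eta l$ for the exceptional intervals in (20), and $x=(1+\eta)l\log2$ for the others. The probabilities are summable over $I$, $\nu$ and $l$. Hence, almost surely, for all large $l$,
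$$|S^*_{\nu m}(I)|\le(1+C\eta)(2\kappa n|I|\,l\log2)^{1/2}+C\eta^{1/2}\lambda_{n,l}.$$
Rounding the endpoints of an arbitrary interval inwards, we obtain (21).

*Lower bound.* Let $0<\delta\le\eta$. Fix $\nu\in\mathcal N_l$, a length $h'\in2^{-l-d}\mathbb Z\cap[2^{-l-1},2^{-l}]$, and a dyadic interval $J'\subset T$ of length $2^{-\lceil\delta l\rceil-2}$. Put $\mu=mh'\in[\eta/2,\eta]$.

The interval $J'$ contains at least $c2^{(1-\delta)l}$ disjoint members of $\mathcal I_l$ of length $h'$. For each such $I$, the sum of $\Lambda(I,I')$ over the others is at most $2k_0h'$. So at most $2k_0/\eta$ of them satisfy $\Lambda(I,I')>\eta h'$. By greedy selection we obtain $I_1,\dots,I_M$, with $M\ge c_\eta2^{(1-\delta)l}$, such that $\Lambda(I_r,I_s)\le\eta h'$ for $r\ne s$.

Let $(G_r)$ be a centered Gaussian vector with the covariance matrix of $(\xi(I_r))$. By (18)–(20),
$$\mathrm E(G_r-G_s)^2\ge2(1-C\eta)\mu\quad(r\ne s),\qquad\mathrm EG_r^2\le C\mu.$$
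The expected maximum of $M$ independent standard normal variables is asymptotic to $(2\log M)^{1/2}$. So (A2) gives, for large $l$,
$$P\Big(\max_rG_r\le(1-C\eta)(2\mu l\log2)^{1/2}\Big)\le2^{-c\eta^2l}.$$
By (18) we may apply (A3), and we get
$$P\Big(\max_rS^*_{\nu m}(I_r)\le(1-C\eta)(2\nu mh'l\log2)^{1/2}\Big)\le2^{-c\eta^2l}+C_\eta l^32^{-l/18}.$$

There are at most $C_\eta l^22^{\delta l}$ triples $(\nu,h',J')$. If also $\delta<\min\{c\eta^2,1/18\}$, then almost surely only finitely many of these events occur. Every $J$ as in the statement contains some $J'$. Rounding $h$ up to $h'$, we obtain (22). □

### 4.4. Conclusion of the proof of Theorem 2.2

The passage from increments to (4) follows the scheme used in the independent case [6, 7]. We work on the event of probability one on which Proposition 4.2 holds for all small $\eta=2^{-d}$ and all rational $\gamma$.

By (22), with $h=n^{-\gamma}$ and a fixed $J\subset(a,b)$, we have $2\|\alpha_n\|\ge n^{-\gamma/2}$ eventually. Since $\gamma$ is arbitrary, (3) now shows that $\|\alpha_n\|=n^{o(1)}$. Put $h_n=n^{-1/2}\|\alpha_n\|=n^{-1/2+o(1)}$ and
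$$r_n=(2h_n\log(1/h_n))^{1/2}\sim n^{-1/4}(\|\alpha_n\|\log n)^{1/2}.$$
By (15), (16) and Theorem 2.1, uniformly on $(a,b)$,
$$V_n(y)=y-n^{-1/2}\alpha_n(y)+o(h_n).\tag{23}$$
Hence $\|R_n\|\le\omega_n((1+o(1))h_n)+o(r_n)$. The upper bound in (4) follows from (21) on letting $\eta\to0$.

For the lower bound, choose $y_n\in(a,b)$ with $|\alpha_n(y_n)|\ge\|\alpha_n\|-1/n$, and let $s_n$ be the sign of $\alpha_n(y_n)$. Let $J_n\subset(a,b)$ be a closed interval of length $h_n^\delta$ containing $y_n$. By (14), $\omega_n(h_n^\delta)=o(\|\alpha_n\|)$. So (23) gives $V_n(y)=y-s_nh_n+o(h_n)$ uniformly on $J_n$. By (14) and (16),
$$R_n(y)=\alpha_n(y-s_nh_n)-\alpha_n(y)+o(r_n)$$
uniformly over those $y$ for which $y$ and $y-s_nh_n$ lie in $J_n$. Now (22) gives $\liminf\|R_n\|/r_n\ge1-C\eta^{1/2}$. Let $\eta\to0$. □

## 5. Proof of Theorem 2.3

Part (i) follows from (13), (15) and (16), since $\chi\le1/2$:
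$$\|R_n\|\le\omega_n\big(Cn^{-1/2}(\log n)^2\big)+O(e_n)=O\big(n^{-\chi/2}(\log n)^3\big).$$

For part (ii), put $\theta=\tau-1/2\in(1/2,1)$. We arrange that, at a sequence of scales, $X_i$ is nearly the sum of a lattice variable and a slowly moving average. The average smooths the marginal law. It moves too slowly to smooth the empirical law as well, so $\alpha_n$ keeps a large periodic component.

### 5.1. The coefficients

Let $d_0=1$. Given a negative power of two $d_r$, put $N_r=\lceil d_r^{-1/\tau}\rceil$. Let $g_r$ be the largest power of two not exceeding $d_rN_r^{1/2}/\log N_r$. The sequence $(c_k)$ consists of consecutive groups $r=1,2,\dots$. Group $r$ consists of

- a *staircase*: the numbers $d_{r-1}/2,d_{r-1}/4,\dots,g_r$, each repeated $r$ times, followed by
- a *plateau*: $N_r$ copies of $d_r$.

As $d_r\to0$, we have $g_r\to0$, $g_r/d_r\to\infty$ and $N_rd_r\to0$. We can therefore choose $d_r$ recursively so that
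$$2d_r\le g_r\le d_{r-1}/2,\qquad N_rd_r\le d_{r-1},$$
and so that $\log N_r$ exceeds $r$ plus the total length of the earlier groups.

Let $L_r$ be the number of coefficients before plateau $r$. Then
$$L_r=O((\log N_r)^2),\qquad\sum_{k\ge L_r+N_r}c_k\le\sum_{s\ge r}(s+2)d_s\le Cd_r\log N_r.\tag{24}$$
The coefficients are non-increasing. On plateau $r$ and the next staircase, the value $d_r2^{-j}$ occurs only at indices $k\le CN_r(j+1)$. Since $d_r\le CN_r^{-\tau}$, we have $c_k=O(k^{-\tau})$.

Let $\phi(t)=\prod_k\cos(c_kt)$ be the characteristic function of $X_0$. If $1/g_r\le|t|\le1/d_r$, then $|t|\le N_r^\tau$, and plateau $r$ gives
$$|\phi(t)|\le\exp(-N_rd_r^2t^2/2)\le\exp(-(\log N_r)^2/2).$$

If $1/d_r\le|t|\le1/g_{r+1}$, put $u=d_rt$ and $2^J=d_r/g_{r+1}$. Since $|u|2^{-J}\le1$,
$$\prod_{j=1}^J|\cos(u2^{-j})|=\frac{|\sin u|}{2^J|\sin(u2^{-J})|}\le\frac{2|\sin u|}{|u|}.$$
Use plateau $r$, staircase $r+1$ and the inequality $|\cos u|\le e^{-\sin^2u/2}$. For any fixed $q\le r+1$, we get
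$$|\phi(t)|\le|\cos u|^{N_r}\Big(\frac{2|\sin u|}{|u|}\Big)^q\le C_q(N_r^{1/2}|u|)^{-q}\le C_q|t|^{-q/3}.$$
The last step holds because $|t|\le|u|N_r^\tau$ and $|u|\ge1$.

Thus $\phi$ decays faster than any power, and $f$ is infinitely differentiable. Its support is compact because $\sum c_k<\infty$. In particular, (D1) holds, and (D2) holds for suitable $(a,b)$. Fix any such $(a,b)$.

### 5.2. A large Fourier coefficient

We let $r\to\infty$ and drop the index $r$ from $d,g,N,L$. Put
$$n=g^{-2},\qquad t=2\pi/g,\qquad u=td,\qquad w=N^{-(1-\theta)/2}.$$
Then
$$n^{1/2}\asymp N^\theta\log N,\qquad u\asymp N^{-1/2}\log N,\qquad w/u\asymp N^{\theta/2}/\log N.\tag{25}$$
Fix $x_0$ with $y_0=F(x_0)\in(a,b)$. Let $\psi(x)=(1-|x-x_0|/w)_+$ and $\beta_n(x)=\alpha_n(F(x))$, and define
$$Z=\int\psi(x)e^{\mathrm itx}\,d\beta_n(x).$$

**Lemma 5.1.** *We have $1/|Z|=O_P(u/w)$.*

**Proof.** Let $X_j^\circ=\sum_{k<L}c_k\epsilon_{j-k}$ and $W_j=d\sum_{k=L}^{L+N-1}\epsilon_{j-k}$. Then $X_j^\circ\in g\mathbb Z$, so $tX_j^\circ\in2\pi\mathbb Z$. By (24), $|X_j-X_j^\circ-W_j|\le Cd\log N$. Hence $\mathrm E|X_j-X_j^\circ|\le CdN^{1/2}\le CN^{-\theta}$, and
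$$\mathrm E|\psi(X_j)\cos tX_j-\psi(X_j^\circ)\cos tW_j|\le CN^{-\theta}/w+Cu\log N=o(n^{-1/2}w/u).$$
The last step uses (25) and $1/2<\theta<1$. Similarly, $\bar\psi:=\mathrm E\psi(X_0^\circ)\sim f(x_0)w$.

The variable $X_j^\circ$ is independent of $\mathcal F_{j-L}$, while $W_j$ is $\mathcal F_{j-L}$-measurable. So the bounded variables $(\psi(X_j^\circ)-\bar\psi)\cos tW_j$ are centered, and they are orthogonal at lags at least $L$. Their sum over $j\le n$ has second moment at most $2nL$. Since $L^{1/2}=o(w/u)$,
$$\operatorname{Re}Z=\bar\psi\,n^{-1/2}\sum_{j=1}^n(\cos tW_j-\mathrm E\cos tW_j)+o_P(w/u).\tag{26}$$

The summands in (26) are $N$-dependent. For $0\le k\le N$, conditioning on the $N-k$ common innovations gives
$$\operatorname{Cov}(\cos tW_0,\cos tW_k)=(\cos u)^{2k}\operatorname{Var}\cos\big(u(\epsilon_1+\dots+\epsilon_{N-k})\big)\ge0.$$
The variance on the right equals $\frac12+\frac12(\cos2u)^{N-k}-(\cos u)^{2(N-k)}$. Since $u\to0$ and $Nu^2\to\infty$, it tends to $1/2$ uniformly in $k\le u^{-2}$. For these $k$ we also have $(\cos u)^{2k}\ge c$.

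So the sum in (26) has variance at least $cnu^{-2}\ge cnN/(\log N)^2$. As $n/N\ge cN^{2\theta-1}$, (A4) shows that the standardized sum is asymptotically standard normal. The lemma follows. □

### 5.3. Conclusion of the proof of Theorem 2.3

By (6) and (8), $\|\mathrm E_0\,k^{1/2}\alpha_k(y_0)\|_2=O(k^{1-\theta})$. So (A5) shows that $\beta_n(x_0)$ is asymptotically normal. All coefficients are positive, so Harris's inequality [9] makes the covariances of the indicators $1_{\{X_j\le x_0\}}$ non-negative. The limiting variance is therefore at least $y_0(1-y_0)$.

Put $s=n^{-1/2}\beta_n(x_0)/f(x_0)$. Then $ts=2\pi\beta_n(x_0)/f(x_0)$ has a non-degenerate normal limit, and
$$1/|e^{\mathrm its}-1|=O_P(1).\tag{27}$$

Let $\Phi(v)=\int\psi(x)e^{\mathrm itx}\beta_n(x-v)\,dx$. Almost surely $\beta_n=O((\log n)^2)$ near $x_0$, and $\int|\psi'|=2$. Integration by parts and a change of variable give, respectively,
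$$\Phi(0)=\mathrm iZ/t+O(n^{-1/2}(\log n)^2),\qquad\Phi(s)=e^{\mathrm its}\Phi(0)+O(n^{-1/2}(\log n)^4).$$
Put $z=1/(tu)$. By (25), $z\asymp n^{-\chi/2}(\log n)^{\chi-2}$, and both error terms are $o(wz)$. Since $\int\psi=w$,
$$\sup_{|x-x_0|\le w}|\beta_n(x-s)-\beta_n(x)|\ge\frac{|\Phi(s)-\Phi(0)|}w\ge\frac{|e^{\mathrm its}-1|\,|Z|}{tw}-o(z).\tag{28}$$

Let $|x-x_0|\le w$ and $y=F(x)$. By smoothness of $f$,
$$F(x-s)=y-n^{-1/2}\alpha_n(y_0)+O(n^{-1/2}w(\log n)^2).$$
By (15),
$$V_n(y)=y-n^{-1/2}\alpha_n(y_0)+O\big(n^{-1/2}(\omega_n(Cw)+e_n)\big).$$
By (13), these two points differ by $O(n^{-1/2-\delta'})$ for some $\delta'\in(0,\theta-1/2)$. Also $e_n=n^{-\theta\chi}(\log n)^4=o(z)$. So (13) and (16) give, uniformly in such $x$,
$$R_n(y)=\beta_n(x-s)-\beta_n(x)+o(z).$$

Combining this with (27), (28) and Lemma 5.1, we obtain $z/\|R_n\|=O_P(1)$. Since $\chi>0$,
$$P\big(\|R_n\|\ge n^{-\chi/2}(\log n)^{-2}\big)\to1\quad\text{along }n=g_r^{-2}.$$
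Hence, with probability one, infinitely many of these events occur. □

## 6. Remarks

***Remark 6.1.*** The hypotheses of [15, Theorem 2.1] imply ours. The smoothness of the innovation density assumed there makes $f$ bounded and Lipschitz on $\mathbb R$. Together with $\inf_{a<y<b}f(Q(y))>0$, this gives (D1) and (D2). Finite variance and (1) give $\sigma_k=O(k^{-2})$. The innovations there are atomless, so Theorem 2.2 also supplies the exact constant in that setting.

***Remark 6.2.*** Condition (N) covers the standard models with discrete innovations.

Let $c_k=\varphi^k$ with $0<|\varphi|<1$. Then $X_k-X_0$ is the sum of $(\varphi^k-1)X_0$ and an independent variable, so (D1) implies (N). For example, the process $X_i=X_{i-1}/2+\epsilon_i$ with fair signs $\epsilon_i$ has a uniform marginal law. For it, the ratio in (4) tends to $1$ with $(a,b)=(0,1)$.

Next let $c_k=(k+1)^{-\tau}$ with $\tau>3/2$, and let $\epsilon_0$ be any non-degenerate centered variable with finite variance. Then $|\mathrm Ee^{\mathrm is\epsilon_0}|\le e^{-cs^2}$ near zero. It follows that the characteristic functions of $X_0$ and $X_k-X_0$ decay faster than any power. So (D1) and (N) hold, and (D2) reduces to $\inf_{a<y<b}f(Q(y))>0$.

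***Remark 6.3.*** Two questions are left open. When the variance is finite and $c_k=O(k^{-3/2})$, Theorem 2.3(i) gives the rate $b_n$ only up to a logarithmic factor. Also, we do not know whether the ratio in (4) must tend to $1$ when $\epsilon_0$ has atoms and (N) fails.

## Appendix

We state the external results in the form in which they are used.

**(A1)** (Stout [18].) If $(D_i)$ are stationary ergodic martingale differences with finite variance $v$, then $\limsup|\sum_{i\le n}D_i|/(2n\log\log n)^{1/2}=v^{1/2}$ almost surely.

**(A2)** (Sudakov–Fernique comparison and Gaussian concentration; see [11, Chapter 2] or [16].) Let $G,G'$ be centered Gaussian vectors with $\mathrm E(G_r-G_s)^2\ge\mathrm E(G'_r-G'_s)^2$ for all $r,s$. Then $\mathrm E\max G_r\ge\mathrm E\max G_r'$. Moreover, for $x>0$,
$$P(\max G_r\le\mathrm E\max G_r-x)\le\exp\big(-x^2/(2\max\mathrm EG_r^2)\big).$$

**(A3)** (Chernozhukov, Chetverikov and Kato [3, Proposition 2.1].) Let $\zeta_1,\dots,\zeta_\nu$ be i.i.d. centered vectors in $\mathbb R^M$, with $\nu\ge4$ and $M\ge3$. Suppose that $\mathrm E\zeta_{1r}^2\ge v>0$ and $\mathrm E\exp(|\zeta_{1r}|/B)\le2$ for all $r$. Let $G$ be a centered Gaussian vector with the same covariance matrix. Then, for every rectangle $A$,
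$$\Big|P\Big(\nu^{-1/2}\sum_{i\le\nu}\zeta_i\in A\Big)-P(G\in A)\Big|\le C_{v,B}\Big(\frac{\log^7(M\nu)}\nu\Big)^{1/6}.$$

**(A4)** (Janson [12, Theorem 2]; see also [13].) Consider sums of $n$ uniformly bounded $N$-dependent variables, where $N=N(n)$ and the sum has variance $v_n$. If $(n/N)^{1/3}Nv_n^{-1/2}\to0$, then the standardized sums converge in law to $N(0,1)$.

**(A5)** (Maxwell and Woodroofe [17].) Let $Z_i=g(\epsilon_i,\epsilon_{i-1},\dots)$ be centered and square integrable, with partial sums $S_n$. If $\sum_nn^{-3/2}\|\mathrm E_0S_n\|_2<\infty$, then $\mathrm ES_n^2/n$ has a finite limit $v$, and $n^{-1/2}S_n$ converges in law to $N(0,v)$.
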